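# HOW FAR THE MINIMAL RESIDUAL CAN LAG BEHIND THE KRYLOV ANGLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ipsen bounded the GMRES residual norm from below by means of the angle between a Krylov space and the next Krylov vector. We determine to what extent this bound can be reversed. For a single right-hand side it cannot be reversed at all. Suppose instead that, in some iteration $k\ge2$, the sine of the angle is at most $\varepsilon\le 1/2$ for every right-hand side. Equivalently, worst-case GMRES for $A^{-1}$ reaches the tolerance $\varepsilon$ in $k$ iterations. Among all such matrices with condition number at most $\kappa$, the largest number of iterations that GMRES for $A$ can need to reach the same tolerance is
$$\Big\lfloor \frac{k^2}{4}\Big\rfloor\frac{\log\kappa}{\log(1/\varepsilon)}+O(k),$$
with an absolute constant in the error term. The upper bound holds for all nonsingular matrices, and the lower bound comes from normal ones. For Hermitian matrices, with $k$ and $\varepsilon$ fixed and $\kappa\to\infty$, the leading term has $\operatorname{arccosh}(1/\varepsilon)$ in place of $\log(1/\varepsilon)$.

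**Key words.** GMRES, MINRES, Krylov matrix, worst-case convergence, matrix inverse, condition number

**AMS subject classification.** 15A12, 41A10, 65F10, 65F35

## 1. Introduction.

Let $A$ be a nonsingular complex matrix and $b\neq0$. In exact arithmetic, iteration $i$ of GMRES [16] for $Ax=b$ produces the relative residual norm
$$\rho_i\equiv\min_{z\in\mathcal K_i}\frac{\|b-Az\|}{\|b\|},\qquad \mathcal K_i\equiv\operatorname{span}\{b,Ab,\dots,A^{i-1}b\}.$$
Ipsen [10] studied $\rho_i$ through the Krylov matrix $K_{i+1}\equiv(b\;\;Ab\;\;\dots\;\;A^ib)$. For $K_{i+1}$ of full column rank she proved [10, Corollary 2.2, Theorem 4.1]
$$\rho_i\ge\frac1{\kappa(K_{i+1})},\qquad\qquad \sin\theta_i\,\rho_{i-1}\le\rho_i\le\rho_{i-1},\tag{1.1}$$
where $\theta_i$ is the angle between $A^ib$ and $\mathcal K_i$. So fast convergence requires nearly dependent Krylov vectors. We ask when near dependence is also sufficient, and how soon convergence must then follow.

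The quantity $\rho_i$ is the relative distance of the first column of $K_{i+1}$ from the span of the others. The quantity $\sin\theta_i$ is the same distance for the last column. Reading the columns backwards replaces $A$ by $A^{-1}$. In the worst case over $b$, our question is therefore the following. *If GMRES is fast for $A^{-1}$, how slow can it be for $A$?* For a product $A=BM^{-1}$, this asks what happens when a matrix and its preconditioner trade places.

Let $\psi_i(A)$ be the supremum of $\rho_i$ over $b$. We prove, for every nonsingular $A$ and $i\ge k\ge1$,
$$\psi_i(A)^k\le\kappa(A)^{\lfloor k^2/4\rfloor}\,\psi_k(A^{-1})^{\,i-k+1}.\tag{1.2}$$
The bound involves neither the order of $A$ nor its departure from normality. For $k\ge 2$ and tolerances $\varepsilon\le1/2$, the iteration count it yields is best possible to within $8k$ iterations.

Some special cases and relatives of (1.2) are known. One has $\psi_1(A)=\psi_1(A^{-1})$, a symmetry that is visible in the field of values bounds [6, 14]. The asymptotic convergence factor of a compact set is given by a Green's function [5], and the symmetry of that function makes the factor invariant under $z\mapsto1/z$. This gives no bound at a finite iteration. Worst-case GMRES is also invariant under transposition [7]. We know of no earlier inequality like (1.2) for general matrices and $k\ge2$.

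Several of our tools are borrowed. Determinant and least squares expressions for the residual appear in [13, 17]. Orthogonalizing a sequence from both ends is the standard device in the theory of partial correlations, e.g. [4]. Our examples exploit the familiar fact that small outlying eigenvalues cost more iterations than large ones [1, 2, 11]. The upper bound for Hermitian matrices uses a theorem of Christiansen, Simon and Zinchenko [3].

### 1.1. Overview.

In §2 we show that the angle bound in (1.1) cannot be improved for a single right-hand side. We also show that Krylov bases which are ill-conditioned for all right-hand sides do not force convergence.

In §3 we prove (1.2) and derive an upper bound on the number of iterations.

In §4 we construct normal matrices that nearly attain this bound.

In §5 we find the leading term of the largest iteration count for Hermitian matrices. It is the same for definite matrices as for all Hermitian ones.

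Auxiliary facts about polynomials are collected in §6.

### 1.2. Notation.

All norms are two-norms, and $\kappa(B)\equiv\|B\|\|B^\dagger\|$ for $B$ of full column rank. The set $\Pi_i$ consists of the polynomials $P$ of degree at most $i$ with $P(0)=1$. Thus
$$\rho_i(A,b)=\min_{P\in\Pi_i}\frac{\|P(A)b\|}{\|b\|},\qquad \sin\theta_i(A,b)=\frac{\operatorname{dist}(A^ib,\mathcal K_i)}{\|A^ib\|}=\rho_i(A^{-1},A^ib).$$
The worst-case quantities are
$$\psi_i(A)\equiv\sup_{b\ne0}\rho_i(A,b),\qquad \sigma_i(A)\equiv\sup_{b\ne0}\sin\theta_i(A,b)=\psi_i(A^{-1}).$$
Both are non-increasing in $i$. The smallest $i$ with $\psi_i(A)\le\varepsilon$ is denoted by $N_\varepsilon(A)$. If $A$ is normal with spectrum $\Lambda$, then [8, 12]
$$\psi_i(A)=\min_{P\in\Pi_i}\max_{\lambda\in\Lambda}|P(\lambda)|,\tag{1.3}$$
and $P$ can be taken real when $\Lambda$ is real. Throughout,
$$p\equiv\lfloor k/2\rfloor,\qquad q\equiv\lceil k/2\rceil,\qquad \mu\equiv pq=\lfloor k^2/4\rfloor,\qquad L\equiv\frac{\log\kappa}{\log(1/\varepsilon)}.$$

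## 2. The Angles of One Right-Hand Side Guarantee Nothing.

We first rule out two tempting converses of (1.1). This explains the hypothesis used in the rest of the paper.

Both $\rho_1$ and $\sin\theta_1$ equal the sine of the angle between $b$ and $Ab$. Apart from this identity, the inequalities in (1.1) are the only relation between the two sequences.

**THEOREM 2.1.** *Let $1=\rho_0\ge\rho_1\ge\dots\ge\rho_{n-1}>0$. Let $s_1=\rho_1$, and let $0<s_i\le\rho_i/\rho_{i-1}$ for $2\le i\le n-1$. Then there is a nonsingular system of order $n$ with relative residual norms $\rho_i$ and with $\sin\theta_i=s_i$, $1\le i\le n-1$.*

*Proof.* We construct unit vectors $v_0=e_1,v_1,\dots,v_{n-1}$ such that $v_0,\dots,v_i$ span the same space as the coordinate vectors $e_1,\dots,e_{i+1}$. Given $v_0,\dots,v_{i-1}$, let $u$ be a unit vector in their span that is orthogonal to $v_1,\dots,v_{i-1}$. Put
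$$t\equiv\frac{\rho_i}{\rho_{i-1}},\qquad w\equiv\sqrt{1-t^2}\,u+t\,e_{i+1},\qquad v_i\equiv\sqrt{1-s_i^2/t^2}\;v_1+\frac{s_i}{t}\,w.$$
For $i=1$ the first term of $v_i$ is absent.

The unit vector $v_i$ has distance $s_i$ from the span of its predecessors. The span of $v_1,\dots,v_i$ is the orthogonal sum of the span of $v_1,\dots,v_{i-1}$ and the line through $w$. Adjoining $v_i$ therefore multiplies the distance from $v_0$ by $\sqrt{1-|u^*w|^2}=t$.

Finally, in the spirit of [9], let $b\equiv v_0$ and let $A$ permute the basis $v_0,\dots,v_{n-1}$ cyclically. □

It is not enough, either, that every right-hand side has small angles in most iterations.

**EXAMPLE 1.** Let $A$ be diagonal with eigenvalues $\frac12+\zeta$, where $\zeta$ runs over the $n$th roots of unity. Then $\kappa(A)\le3$.

Let $e$ be the vector of all ones, and let $P(z)=\sum_\nu a_\nu(z-\frac12)^\nu\in\Pi_i$ with $i<n$. Then $\|P(A)e\|^2/n=\sum|a_\nu|^2$, and $1=|P(0)|^2\le\frac43\sum|a_\nu|^2$. Hence
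$$\rho_i(A,e)\ge\sqrt3/2,\qquad i<n.$$

Now let $b\ne0$ be arbitrary. Put $m_j\equiv\|A^jb\|^2$ and $t_j\equiv m_{j+1}/m_j\in[\frac14,\frac94]$. Every eigenvalue satisfies
$$\lambda^2+(\tfrac32-2t_j)\lambda+t_j=2(|\lambda|^2-t_j)(\lambda-\tfrac12).$$
Applying this monic quadratic in $A$ to $A^jb$ gives
$$\sin^2\theta_{j+2}\le4\,\frac{m_{j+2}-2t_jm_{j+1}+t_j^2m_j}{m_{j+2}}=4\Big(1-\frac{t_j}{t_{j+1}}\Big)\le4\log\frac{t_{j+1}}{t_j}.$$
Therefore
$$\sum_{i\ge2}\sin^2\theta_i\le4\log9<9\qquad\text{for every } b \text{ and every } n.$$

In particular, every Krylov matrix $K_{i+1}$ of full column rank has condition number at least $\sqrt{i-1}/3$, however its columns are scaled. In [10, Example 4], by contrast, the ill-conditioning disappears after column scaling.

In Example 1 the few large angles occur in iterations that depend on $b$. We now exclude this.

## 3. One Uniformly Small Angle Forces Convergence.

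We show that if $\sin\theta_k$ is small for one fixed $k$ and all $b$, then the residual norms decay geometrically. The first statement does not involve the condition number.

**THEOREM 3.1.** *If $A$ is nonsingular, $b\ne0$ and $i\ge k\ge1$, then*
$$\prod_{j=0}^{k-1}\rho_{i-j}(A,A^jb)\le\sigma_k(A)^{\,i-k+1}.$$

*Proof.* Put $v_j\equiv A^jb$ and $S(a,c)\equiv\operatorname{span}\{v_a,\dots,v_c\}$, with $S(a,c)=\{0\}$ for $a>c$. We claim that
$$\operatorname{dist}(v_c,S(0,c-1))\le\sigma_k(A)\operatorname{dist}(v_c,S(k,c-1)),\qquad c\ge k.\tag{3.1}$$
Let $w$ be the component of $v_c$ orthogonal to $S(k,c-1)$. Since $w\in S(k,c)$, the vectors $A^{-1}w,\dots,A^{-k}w$ lie in $S(0,c-1)$. So does $v_c-w$. Hence
$$\operatorname{dist}(v_c,S(0,c-1))\le\operatorname{dist}\big(w,\operatorname{span}\{A^{-1}w,\dots,A^{-k}w\}\big)\le\psi_k(A^{-1})\|w\|,$$
which is (3.1).

Let $V$ and $U$ be the square roots of the Gram determinants of $v_0,\dots,v_i$ and of $v_k,\dots,v_i$, respectively. Each is the product of the distances arising in Gram–Schmidt orthogonalization, whatever the order of the vectors. Going from left to right and using (3.1) for $c=k,\dots,i$, we get
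$$V\le\sigma_k(A)^{\,i-k+1}\,U\prod_{j=0}^{k-1}\|v_j\|.$$
Going from right to left, we get
$$V=U\prod_{j=0}^{k-1}\operatorname{dist}(v_j,S(j+1,i))=U\prod_{j=0}^{k-1}\|v_j\|\,\rho_{i-j}(A,v_j).$$
This proves the theorem when $U>0$.

If $U=0$, a nonzero polynomial of degree at most $i-k$ in $A$ annihilates $b$. Dividing it by its term of lowest degree shows that $\rho_i(A,b)=0$. □

Applied to $A^{-1}$ and $A^ib$, the theorem becomes
$$\psi_k(A)\ge\big(\sin\theta_{i-k+1}\cdots\sin\theta_i\big)^{1/(i-k+1)}.$$
So any $k$ consecutive angles of any run give a lower bound for worst-case GMRES in iteration $k$.

The condition number enters only when the $k$ right-hand sides in Theorem 3.1 are replaced by a single one.

**THEOREM 3.2.** *If $A$ is nonsingular and $i\ge k\ge1$, then*
$$\psi_i(A)^k\le\kappa(A)^{\mu}\,\sigma_k(A)^{\,i-k+1}.$$

*Proof.* For every integer $j$ we have $P(A)b=A^{-j}P(A)A^jb$. Hence
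$$\rho_i(A,b)\le\kappa(A)^{|j|}\rho_i(A,A^jb).$$
Since residual norms are non-increasing in the iteration index,
$$\rho_i(A,b)^k\le\prod_{j=0}^{k-1}\kappa(A)^{|j-p|}\,\rho_{i-j}(A,A^{j-p}b).$$
Now apply Theorem 3.1 to $A^{-p}b$, and use $\sum_{j=0}^{k-1}|j-p|=\mu$. □

**COROLLARY 3.3.** *If $\kappa(A)\le\kappa$ and $\sigma_k(A)\le\varepsilon$, where $0<\varepsilon<1$, then*
$$N_\varepsilon(A)\le\lceil\mu L\rceil+2k-1.$$

*Proof.* Since $\kappa=\varepsilon^{-L}$, Theorem 3.2 gives $\psi_i(A)^k\le\varepsilon^{\,i-k+1-\mu L}$. The exponent is at least $k$ for $i=\lceil\mu L\rceil+2k-1$. □

Thus GMRES for $A$ inherits from $A^{-1}$ the rate of one factor $\varepsilon$ per $k$ iterations, after a delay of at most about $\mu L$ iterations.

The same results hold for ideal GMRES, that is, with $\psi_i(B)$ replaced by $\min_{P\in\Pi_i}\|P(B)\|$ for $B=A$ and $B=A^{-1}$. Indeed, $\|P(B)\|^2$ is the maximum of $\operatorname{trace}(P(B)XP(B)^*)$ over positive semidefinite $X$ of trace one. This expression is convex in $P$ and linear in $X$. By the minimax theorem, ideal GMRES for $B$ equals $\psi_i(I\otimes B)$, where $I$ has the order of $B$. One then applies the results above to $I\otimes A$.

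## 4. Normal Matrices Attain the Delay.

We show that the delay in Corollary 3.3 really occurs, and that the residual can stay close to one for nearly all of it.

Let $k\ge2$, let $0<\eta,\tau\le\frac12$, and let $s\ge1$ be an integer. Let $A$ be the diagonal matrix of order $p+q(s+1)$ with spectrum $\mathcal O\cup\mathcal C$, where
$$\mathcal O\equiv\{\lambda:\lambda^p=\tau\},\qquad \mathcal C\equiv\{\lambda:\lambda^q=1+\eta\zeta\text{ for some }\zeta\text{ with }\zeta^{s+1}=1\}.\tag{4.1}$$
There are $q$ clusters near the unit circle, and $p$ outliers on a smaller circle.

**LEMMA 4.1.** *The matrix defined by (4.1) satisfies*
$$\kappa(A)\le(2/\tau)^{1/p},\qquad\sigma_k(A)\le\eta(1+2\tau),\qquad\psi_{q(s+1)}(A)\ge1-16\,\tau\,\eta^{-s}.$$

*Proof.* For $\lambda\in\mathcal C$ we have $\frac12\le|\lambda|^q\le\frac32$, hence $\frac12\le|\lambda|^p\le\frac32$. So all eigenvalues satisfy $\tau\le|\lambda|^p\le2$. This gives the first bound.

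For the second bound take
$$Q(z)\equiv\big(1-(1-\eta^2)z^q\big)(1-\tau z^p)\in\Pi_k.$$
Then $Q(1/\lambda)=0$ on $\mathcal O$. On $\mathcal C$ the first factor of $Q(1/\lambda)$ has modulus $\eta|\zeta+\eta|/|1+\eta\zeta|=\eta$, and the second has modulus at most $1+2\tau$.

The third bound is trivial if $s\tau>\frac12$, because $\eta^{-s}\ge s$. Assume $s\tau\le\frac12$. Let $P(z)=1+\sum_hc_hz^h$ attain the minimum in (1.3) for $i=q(s+1)$. Then $|P|\le1$ on $\mathcal C$, so Lemma 6.1 gives
$$|c_{j+ql}|\le8s^l\eta^{-s},\qquad 1\le j\le q,\quad l\ge0.$$
If $pr=j+ql$, then $l\le r-1$ because $p\le q$. Thus $|c_{pr}|\le8s^{r-1}\eta^{-s}$. The mean of $P$ over $\mathcal O$ equals $1+\sum_{r\ge1}c_{pr}\tau^r$. Consequently
$$\psi_i(A)\ge1-8\tau\eta^{-s}\sum_{r\ge1}(s\tau)^{r-1}\ge1-16\,\tau\,\eta^{-s}.\qquad\square$$

**THEOREM 4.2.** *Let $k\ge2$, $\kappa\ge1$ and $0<\varepsilon\le\frac12$, and let $d\ge7$ be an integer. There is a normal matrix $A$ with $\kappa(A)\le\kappa$, $\sigma_k(A)\le\varepsilon$, and*
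$$\psi_i(A)\ge1-33\,\varepsilon^d\qquad\text{for}\quad0\le i\le\mu L-(d+1)q.$$

*Proof.* Put $X\equiv pL$. If $X<d+1$, the range of $i$ is empty and $A=I$ will do. Otherwise use (4.1) with
$$\tau\equiv2\kappa^{-p}=2\varepsilon^X,\qquad\eta\equiv\frac{\varepsilon}{1+2\tau},\qquad s\equiv\lfloor X\rfloor-d.$$
These parameters are admissible. Lemma 4.1 gives $\kappa(A)\le\kappa$ and $\sigma_k(A)\le\varepsilon$.

Since $s\varepsilon^s\le\frac12$ and $X-s\ge d$, we have $2\tau s\le2\varepsilon^d\le\frac1{64}$. Therefore
$$16\,\tau\,\eta^{-s}=32\,\varepsilon^{X-s}(1+2\tau)^s\le32\,e^{1/64}\varepsilon^d\le33\,\varepsilon^d.$$
The claim follows from Lemma 4.1 and monotonicity, because $q(s+1)>q(X-d)=\mu L-dq$. □

Combining the upper and lower bounds gives the main result.

**THEOREM 4.3.** *Let $k\ge2$, $\kappa\ge1$ and $0<\varepsilon\le\frac12$. Let $D$ be the largest value of $N_\varepsilon(A)$ among nonsingular matrices, of any order, with $\kappa(A)\le\kappa$ and $N_\varepsilon(A^{-1})\le k$. Then*
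$$-6k<D-\Big\lfloor\frac{k^2}4\Big\rfloor\frac{\log\kappa}{\log(1/\varepsilon)}<2k.$$
*The same bounds hold if only normal matrices are admitted.*

*Proof.* The condition $N_\varepsilon(A^{-1})\le k$ means $\sigma_k(A)\le\varepsilon$, so the upper bound follows from Corollary 3.3. For the lower bound take $d=7$ in Theorem 4.2, and note that $1-33/128>\frac12\ge\varepsilon$ and $8q\le6k$. □

Letting $\kappa\to\infty$ shows that the exponent $\lfloor k^2/4\rfloor$ in (1.2) cannot be lowered for any $k\ge2$, even at the price of a factor depending on $k$. Moreover, admitting non-normal matrices raises $D$ by less than $8k$.

**EXAMPLE 2.** The quadratic delay does not need ill-conditioning. Let $\kappa(A)\le2$, and suppose that $k\ge2$ iterations with $A^{-1}$ halve every residual. Then $\lfloor k^2/4\rfloor+2k-1$ iterations with $A$ halve every residual, whereas $\lfloor k^2/4\rfloor-6k$ iterations need not.

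## 5. Hermitian Matrices.

Ipsen argued that complex eigenvalues, and eigenvalues of both signs, can enlarge the residual norms [10, §5]. We show that complex eigenvalues change the leading term of the delay, and that indefiniteness does not. Put
$$\alpha\equiv\operatorname{arccosh}(1/\varepsilon),$$
and let $W$ be the inverse of $y\mapsto ye^y$ on $[0,\infty)$.

**THEOREM 5.1.** *Let $k\ge2$, $0<\varepsilon\le\frac12$ and $\kappa>6k^4$. There is a positive definite diagonal matrix $A$ with $\kappa(A)\le\kappa$, $\sigma_k(A)\le\varepsilon$, and*
$$N_\varepsilon(A)>i_0\equiv\frac\mu\alpha\,W\Big(\frac{\kappa}{33k^4}\Big).$$

*Proof.* Put $\gamma\equiv\alpha/q$, $H\equiv\coth^2(\gamma/2)$ and $t\equiv6k^4/\kappa<1$. The spectrum of $A$ has two parts.

The first part is a finite set $G\subset[1,H]$, so dense that $\max_{[1,H]}|P|\le2\max_G|P|$ for all polynomials of degree at most $i_0$. Such a set exists by Markov's inequality.

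The second part consists of $p$ outliers $x_1,\dots,x_p$. If $p=1$, put $x_1\equiv t$ and $M\equiv1$. If $p\ge2$, put
$$M\equiv\coth^2\frac{\operatorname{arccosh}(3/2)}{2(p-1)},$$
and take the $p$ extreme points of the Chebyshev polynomial $T_{p-1}$, transplanted to $[t/M,t]$. Let $\ell_j$ be the Lagrange polynomials of the outliers. For $p\ge 2$ the signs of the $\ell_j(0)$ alternate, so
$$\sum_j|\ell_j(0)|=T_{p-1}\Big(\frac{M+1}{M-1}\Big)=\frac32.$$
For $p=1$ the sum is $1$.

From $\coth x\le1+1/x$ we get $H\le9q^2$ and $M\le9p^2$. Hence $\kappa(A)\le HM/t\le81k^4/(16t)\le\kappa$.

Let $R_q$ be as in Lemma 6.2, so that $R_q(0)=\cosh\alpha=1/\varepsilon$. The polynomial $\varepsilon R_q(Hz)\prod_j(1-x_jz)$ lies in $\Pi_k$. It vanishes at each $1/x_j$, and its modulus is at most $\varepsilon$ on $[1/H,1]$. Thus $\sigma_k(A)\le\varepsilon$.

Suppose that $\psi_i(A)\le\varepsilon$ for some $i\le i_0$. By (1.3), some real $P\in\Pi_i$ has $|P|\le\frac12$ on the spectrum. Then $|P|\le1$ on $[1,H]$. The error formula for interpolation gives a point $\xi\in[0,t]$ with
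$$1=P(0)=\sum_j\ell_j(0)P(x_j)+\frac{P^{(p)}(\xi)}{p!}\prod_j(-x_j).$$
The sum has modulus at most $\frac34$. Put $y\equiv i\gamma/p=i\alpha/\mu$. Lemma 6.2 and $p!\ge(p/e)^p$ imply
$$\frac14\le\frac{t^p}{p!}\,e^{py}\Big(\frac{py}2\Big)^p\le\Big(\frac{e\,t}2\,ye^y\Big)^p.$$
Hence $ye^y\ge1/(2et)>\kappa/(33k^4)$. This means $i>i_0$, a contradiction. □

**EXAMPLE 3.** Take $\varepsilon=\frac12$ and $\kappa=90k^4$. Then $W(90/33)>1$ and $\mu\ge2k^2/9$. Theorem 5.1 gives a positive definite matrix with
$$N_{1/2}(A^{-1})\le(\kappa/90)^{1/4},\qquad N_{1/2}(A)\ge\sqrt\kappa/60.$$
So MINRES for $A$ needs the full order $\sqrt\kappa$ of the Chebyshev bound, although $A^{-1}$ needs only the square root of that order.

The leading term of $i_0$ as $\kappa\to\infty$ is best possible, even among indefinite matrices.

**THEOREM 5.2.** *Fix $k\ge2$ and $0<\varepsilon\le\frac12$. As $\kappa\to\infty$, the largest value of $N_\varepsilon(A)$ among Hermitian matrices with $\kappa(A)\le\kappa$ and $N_\varepsilon(A^{-1})\le k$ is*
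$$\Big\lfloor\frac{k^2}4\Big\rfloor\frac{\log\kappa}{\operatorname{arccosh}(1/\varepsilon)}+O(\log\log\kappa).$$
*The same holds among positive definite matrices. The implied constant depends on $k$ and $\varepsilon$.*

*Proof.* The lower bound follows from Theorem 5.1 and $W(x)=\log x+O(\log\log x)$.

For the upper bound, scale $A$ so that the eigenvalues of $A^{-1}$ satisfy $1\le|x|\le\kappa$. By (1.3), some real $Q_0\in\Pi_k$ has modulus at most $\varepsilon$ at these eigenvalues. Put $T\equiv\log\kappa$, $\omega\equiv(1-1/T)^{-1}$, and
$$S\equiv\{x\in\mathbb R:\ 1\le|x|\le\kappa,\ |Q_0(x)|\le\omega\varepsilon\}.$$
This compact set contains the spectrum of $A^{-1}$, and it contains an interval.

We first find an optimal polynomial on $S$ whose zeros are not too large. Let $r_j\equiv\min_{P\in\Pi_j}\max_S|P|$, and let $j$ be the smallest index with $r_j\le\omega^{k+1-j}\varepsilon$. For large $\kappa$ we have $1\le j\le k$ and $r\equiv r_j<1$. Let $Q\in\Pi_j$ attain $r$.

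By the minimality of $j$, the degree of $Q$ is exactly $j$. Also, $Q$ has no zero of modulus greater than $T\kappa$, since removing the corresponding factor would give $r_{j-1}\le\omega r_j$. By Lemma 6.3(a), the zeros of $Q$ are real, and their moduli lie in $[1,T\kappa]$.

Let $E\equiv Q^{-1}([-r,r])$. This set is real and does not contain $0$. The set $E'\equiv\{1/x:x\in E\}$ is a finite union of compact intervals and contains the spectrum of $A$. Green's functions are symmetric, and invariant under $x\mapsto1/x$. Hence Lemma 6.3(a) gives
$$g_{E'}(0,\infty)=g_E(0,\infty)=\frac aj,\qquad a\equiv\operatorname{arccosh}(1/r).$$

By the same invariance, the constant $\mathrm{PW}(E')$ of Lemma 6.3(b) is the sum of the maxima of $g_E(\cdot,\infty)$ over the bounded gaps of $E$. These maxima occur at critical points of $Q$. Every critical value has modulus at least $r$, because otherwise $E$ would contain non-real points. Using $\operatorname{arccosh}x\le\log 2x$ and Lemma 6.4, we get
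$$j\,\mathrm{PW}(E')\le\sum_{Q'(c)=0}\log\frac{2|Q(c)|}r\le k\log\frac2r+k^2\log2+\mu\log(T\kappa).$$

By Lemma 6.3(b), $\psi_i(A)\le2\exp(\mathrm{PW}(E')-ia/j)$. Therefore
$$N_\varepsilon(A)\le1+\frac{k\log(2/\varepsilon)+k\log(2/r)+k^2\log2+\mu\log(T\kappa)}{a}.$$
Finally, $\log(2/r)\le a+\log2$, and $r\le\omega^k\varepsilon$ implies $a\ge\alpha-O(1/\log\kappa)$. The right-hand side is thus at most $(\mu/\alpha)\log\kappa+O(\log\log\kappa)$. □

For $\varepsilon=\frac12$, the leading term for normal matrices exceeds the one for Hermitian matrices by the factor $\operatorname{arccosh}(2)/\log2\approx1.9$.

## 6. Appendix.

The first lemma bounds the coefficients of a polynomial that is bounded on the clusters in (4.1).

**LEMMA 6.1.** *Let $\mathcal C$ be as in (4.1). If $P(z)=1+\sum_hc_hz^h\in\Pi_{q(s+1)}$ and $|P|\le1$ on $\mathcal C$, then $|c_{j+ql}|\le8s^l\eta^{-s}$ for $1\le j\le q$ and $l\ge0$.*

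*Proof.* Write $P(z)-1=\sum_{j=1}^qz^jP_j(z^q)$, where $\deg P_j\le s$. The set $\mathcal C$ is invariant under multiplication by $q$th roots of unity, and
$$\lambda^jP_j(\lambda^q)=\frac1q\sum_{\chi^q=1}\chi^{-j}\big(P(\chi\lambda)-1\big).$$
On $\mathcal C$ the right-hand side has modulus at most $2$, and $|\lambda|^j\ge\frac12$. So $|P_j(1+\eta\zeta)|\le4$ whenever $\zeta^{s+1}=1$.

Expand $P_j(u)=\sum_{\nu=0}^sa_\nu\eta^{-\nu}(u-1)^\nu$. Discrete Fourier inversion gives $|a_\nu|\le4$. Since $c_{j+ql}$ is the coefficient of $u^l$ in $P_j$,
$$|c_{j+ql}|\le4\sum_{\nu=0}^s\binom\nu l\eta^{-\nu}\le8s^l\eta^{-s}.\qquad\square$$

The second lemma is its counterpart for an interval.

**LEMMA 6.2.** *Let $\gamma>0$, $H\equiv\coth^2(\gamma/2)$, and $R_i(x)\equiv T_i\big(\frac{H+1-2x}{H-1}\big)$. Then $R_i(0)=\cosh i\gamma$. If $P$ is a real polynomial of degree at most $i$ with $|P|\le1$ on $[1,H]$, then*
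$$|P^{(m)}(\xi)|\le e^{i\gamma}(i\gamma/2)^m,\qquad 0\le\xi\le1,\quad m\ge1.$$

*Proof.* The first claim follows from $(H+1)/(H-1)=\cosh\gamma$. Write $R_i(x)=R_i(0)\prod_l(1-x/y_l)$, with zeros $y_l\in[1,H]$. Then
$$\sum_l\frac1{y_l}=-\frac{R_i'(0)}{R_i(0)}=i\tanh(i\gamma)\tanh(\gamma/2)\le\frac{i\gamma}2.$$
Among real polynomials of degree at most $i$ that are bounded by one on $[-1,1]$, the polynomial $T_i$ maximizes the modulus of every derivative at every real point outside $(-1,1)$ [15, §2.7]. Hence $|P^{(m)}(\xi)|\le|R_i^{(m)}(\xi)|$. Differentiating the product and using $0\le1-\xi/y_l\le1$ gives $|R_i^{(m)}(\xi)|\le R_i(0)\big(\sum_l1/y_l\big)^m$. □

Next we state the results that we need from [3]. Here $g_E(\cdot,w)$ is the Green's function of the complement of $E$ in the Riemann sphere, with pole at $w$. A gap of $E\subset\mathbb R$ is a component of $(\mathbb R\cup\{\infty\})\setminus E$.

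**LEMMA 6.3** (Proposition 3.7, Theorem 3.8 and (1.8) in [3]).

*(a) Let $S\subset\mathbb R\setminus\{0\}$ be compact and contain an interval. Suppose that $Q$ minimizes $\max_S|Q|$ over $\Pi_j$, with minimum $r$, and has degree $j$. Then the complex preimage $E\equiv Q^{-1}([-r,r])$ is a finite union of real intervals. It does not meet the gap of $S$ that contains $0$. For real $x\notin E$,*
$$g_E(x,\infty)=\frac1j\operatorname{arccosh}\frac{|Q(x)|}r.$$

*(b) Let $E'\subset\mathbb R\setminus\{0\}$ be a finite union of non-degenerate compact intervals. Let $\mathrm{PW}(E')$ be the sum of the maxima of $g_{E'}(\cdot,0)$ over the gaps that do not contain $0$. Then for $i\ge1$,*
$$\min_{P\in\Pi_i}\max_{E'}|P|\le2\exp\big(\mathrm{PW}(E')-i\,g_{E'}(0,\infty)\big).$$

The last lemma writes a product of critical values in terms of relative separations of zeros.

**LEMMA 6.4.** *Let $Q(x)=\prod_{l=1}^j(1-x/x_l)$ with $1\le|x_1|\le\dots\le|x_j|\le Z$. Then, counting critical points with multiplicity,*
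$$\prod_{Q'(c)=0}|Q(c)|=j^{-j}\prod_{l<m}\frac{|x_l-x_m|^2}{|x_lx_m|}\le2^{j^2}Z^{\lfloor j^2/4\rfloor}.$$

*Proof.* Let $f(x)\equiv\prod_l(x-x_l)$, so that $f'(x)=j\prod_c(x-c)$. Then
$$\prod_c|f(c)|=j^{-j}\prod_l|f'(x_l)|=j^{-j}\prod_{l<m}|x_l-x_m|^2.$$
Dividing by $\prod_l|x_l|^{j-1}$ gives the identity.

Each of the $j(j-1)/2$ factors is at most $4|x_m/x_l|$, and
$$\prod_{l<m}|x_m/x_l|=\prod_l|x_l|^{2l-j-1}.$$
The positive exponents add up to $\lfloor j^2/4\rfloor$, and the remaining factors are at most one. □
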